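# Separated trees and the oracle complexity of composite convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimization of a sum $f+\Psi$ in a Hilbert space. Here $f$ is a black-box convex function with Lipschitz gradient, and $\Psi$ is a known closed convex function with bounded domain. Accelerated methods reach the error $O(1/k^2)$ after $k$ oracle calls for every $\Psi$. We ask which terms $\Psi$ allow deterministic methods to do better. For each $\beta\le 3$, the rate $O(1/k^\beta)$ is attainable up to logarithmic factors if and only if the sets on which $\Psi$ is nearly affine contain no separated binary trees of the corresponding depth. If $\Psi$ is the indicator function of a closed bounded convex set, we find the optimal exponent with no restriction on $\beta$. It equals $1+2/\alpha$, where $\alpha\in[0,2]$ is the growth exponent of the depth of the trees in the set. Both results extend to functions with Lipschitz derivative of any order. We count only oracle calls and do not claim that the method can be implemented efficiently.

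**Keywords:** convex optimization, composite objective, complexity theory, black-box model, lower bounds, level methods, tensor methods, sequential fat-shattering dimension.

## 1 Introduction

**Motivation.** Nesterov [20] considered the problem

$$\min_x\ [\,\phi(x)=f(x)+\Psi(x)\,],\tag{1.1}$$

where $f$ is smooth, convex and given by an oracle, and the convex term $\Psi$ is known. He proved that the rate $O(1/k^2)$ holds however irregular $\Psi$ is. Thus the known term never slows us down. In this paper we study how much it can help. Three indicator functions show that the answer is not obvious.

*1. Euclidean ball.* In high dimension, the rate $1/k^2$ cannot be improved [19].

*2. The $\ell_1$-ball.* With smoothness still measured in the Euclidean norm, the optimal rate is $1/k^3$ up to logarithmic factors [14, 16].

*3. Path polytope.* Take the convex hull of the normalized incidence vectors of the root-to-leaf paths in a binary tree. Up to a logarithm, its orthogonal projections contain no larger cubes than those of the $\ell_1$-ball. Yet this family of polytopes is as hard as the Euclidean balls, again up to logarithms (Section 7.3).

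We show that the relevant property is the depth of *separated trees*. Such a tree is a finite set that can be split in two by a slab of width $\gamma$, each half can be split again, and so on. Different halves may use different slabs.

Let $N(\epsilon)$ be the number of oracle calls that deterministic methods need to solve (1.1) with accuracy $\epsilon$, when $\nabla f$ is $L$-Lipschitz and $\operatorname{dom}\Psi$ is bounded. Let $\tau(\epsilon)$ be the largest $n$ such that $\Psi$ is within $\epsilon$ of an affine minorant on some tree of depth $n$ with slabs of width $\sqrt{n\epsilon/L}$. Up to logarithmic factors that do not depend on the dimension, we prove that

$$\tau(\epsilon)\ \lesssim\ N(\epsilon)\ \lesssim\ 1+\sup_{\epsilon'\ge\epsilon}\,(\epsilon'/\epsilon)^{1/3}\,\tau(\epsilon').\tag{1.2}$$

For every such $\Psi$, this decides which of the rates between $1/k^2$ and $1/k^3$ are attainable. For indicator functions we determine the optimal exponent in all cases. For other terms $\Psi$ and rates faster than $1/k^3$, we obtain only a necessary condition.

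The question for $\ell_s$-balls was raised by Guzmán [9] and answered recently. Ouyang [21] treated quadratic functions on the $\ell_1$-ball, and Bullins et al. [3] treated nonsmooth functions. Martínez-Rubio et al. [16] and Loginov et al. [14] treated smooth functions, using centers of nested convex sets that move little. Paper [16] also covers non-Euclidean norms, and [14] covers higher-order smoothness. The standard lower bounds [10, 19, 24] embed a cube in the feasible set. We know of no earlier result that determines the rate for an arbitrary set.

The depth of separated trees is the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari [23], a real-valued version of the Littlestone dimension [13]. We credit other borrowed ideas where we use them.

**Contents.** Section 2 defines the trees. Section 3 proves the lower bound. In Section 4 we estimate, in terms of trees, how many deep cuts a set can survive. In Section 5 we convert this estimate into a minimization method and complete the proof of (1.2). Section 6 finds the optimal exponent for constrained problems, and Section 7 contains examples.

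**Notation.** The space $E$ is a real Hilbert space of finite or infinite dimension. The function $\Psi$ is closed and convex, and its domain has diameter $D\in(0,\infty)$.

We fix an integer $p\ge1$ and a constant $L>0$. The class $\mathcal F_p(L)$ consists of the convex, $p$ times differentiable functions on $E$ with

$$\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|,\qquad x,y\in E.$$

The case discussed above is $p=1$. At any $x\in E$, the oracle returns $f(x),\dots,\nabla^pf(x)$. We denote by $N(\epsilon)$ the least number of calls with which a deterministic method, knowing $\Psi$, $L$ and $\epsilon$, finds an $\epsilon$-minimizer of $\phi$ for every $f\in\mathcal F_p(L)$. Finally,

$$l_v(x)=f(v)+\langle\nabla f(v),x-v\rangle,\qquad \Lambda=\Lambda(\epsilon)=\ln\big(e+LD^{p+1}/\epsilon\big).$$

Constants $C$ are absolute, and constants $C_p$ depend only on $p$. Their values may change from line to line.

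## 2 Separated trees

**Definition 1** *Let $\gamma>0$. A $\gamma$-tree of depth $0$ is a one-point set. A $\gamma$-tree of depth $n+1$ is a union $U_+\cup U_-$ of two $\gamma$-trees of depth $n$, its halves, for which some unit vector $a$, the separator, satisfies*

$$\langle a,u-u'\rangle\ge\gamma\qquad\forall u\in U_+,\ u'\in U_-.$$

*For a nonempty set $K$, let $d(K,\gamma)$ be the largest depth of a $\gamma$-tree contained in $K$. We put $d(\emptyset,\gamma)=-1$.*

A tree of depth $n$ has $2^n$ points. The barycenters of its halves are at least $\gamma$ apart. By induction, the uniform distribution on the tree has variance at least $n\gamma^2/4$. Hence, if $K$ lies in a ball of radius $R$, then

$$d(K,\gamma)\le 4R^2/\gamma^2.\tag{2.1}$$

Since $f$ may contain any linear term, we must look at the nearly affine pieces of $\Psi$ with all slopes.

**Definition 2** *An $\epsilon$-cap of $\Psi$ is a set of the form*

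$$K_g(\epsilon)=\Big\{x:\ \Psi(x)-\langle g,x\rangle\le\min_u[\Psi(u)-\langle g,u\rangle]+\epsilon\Big\},\qquad g\in E.$$

*Let $\tau(\epsilon)$ be the largest $n\ge0$ such that some $\epsilon$-cap contains a $\gamma$-tree of depth $n$ with $L\gamma^{p+1}\ge\epsilon n^p$. Define*

$$\bar\tau(\epsilon)=\sup_{\epsilon'\ge\epsilon}\ (\epsilon'/\epsilon)^{1/(2p+1)}\,\tau(\epsilon').\tag{2.2}$$

Both quantities are finite, and $\tau(\epsilon)=0$ for $\epsilon>LD^{p+1}$.

We also need a dual description of depth. A *predictor* is a real function $P$ on finite lists of unit vectors. It is *$\delta$-accurate for $u$* on a list $(a_1,\dots,a_h)$ if

$$|P(a_1,\dots,a_t)-\langle a_t,u\rangle|\le\delta,\qquad t=1,\dots,h.$$

A set of predictors is a *$(\delta,H)$-family for $K$* if, for every $u\in K$ and every list of length at most $H$, one of its members is $\delta$-accurate. The next lemma is essentially known [2, 23].

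**Lemma 1** *Let $K\ne\emptyset$ have diameter at most $D$.*

*1) There is a $(\delta,H)$-family for $K$ with at most $(1+Hq)^{d(K,\delta)}$ members, where $q=\lfloor D/\delta\rfloor+1$.*

*2) If $d(K,\gamma)\ge H$ and $2\delta<\gamma$, then every $(\delta,H)$-family for $K$ has at least $2^H$ members.*

**Proof:**
For each unit vector $a$, cover the range of $\langle a,\cdot\rangle$ on $K$ by $q$ consecutive half-open intervals of length $\delta$. They divide any nonempty $V\subseteq K$ into slices $V_1,\dots,V_q$. Two non-adjacent slices cannot both have depth $d(V,\delta)$, since their trees would form a deeper tree in $V$. So there is a number $\pi(V,a)$ that is within $\delta$ of $\langle a,u\rangle$ for all $u$ in the slices of full depth.

We define a predictor by a set of at most $d(K,\delta)$ *exceptions* $(t,i)$, with distinct $t\le H$ and with $i\le q$. The predictor starts with $V=K$. At an ordinary time $t$ it returns $\pi(V,a_t)$, or $0$ if $V$ is empty. At an exception $(t,i)$ it returns the midpoint of the $i$th interval and replaces $V$ by $V_i$.

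Given $u$ and a list, declare an exception, with the slice containing $u$, whenever the ordinary prediction would err by more than $\delta$. Each exception keeps $u$ in $V$ and decreases $d(V,\delta)$. Thus $d(K,\delta)$ exceptions suffice, which proves 1).

For 2), assign to each point of a tree of depth $H$ a predictor that is accurate on the list of separators leading to this point. Two different points have the same list up to and including the separator that splits them. Therefore their predictors differ. □

## 3 Lower complexity bound

The hard function will be a chain, as in [1, 19]. Its links must be orthogonal to the earlier test points. We extract such links from a tree, spending a logarithmic number of levels on each.

**Theorem 1** *For every closed convex $\Psi$ with domain of diameter $D\in(0,\infty)$ and every $\epsilon>0$,*

$$N(\epsilon)\ \ge\ \frac{\tau(\epsilon)}{C_p\Lambda}.\tag{3.1}$$

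**Proof:**
Let $n=\tau(\epsilon)\ge1$. Take a $\gamma$-tree $U\subseteq K_g(\epsilon)$ of depth $n$ with $L\gamma^{p+1}\ge\epsilon n^p$. For $\rho=D/\gamma\ge1$ we have $\rho^{p+1}\le LD^{p+1}/\epsilon$, and $n\le4\rho^2$ by (2.1). We will show that $N(\epsilon)\ge k$ for every integer $k\ge1$ such that

$$8k\log_2(4\rho)\le n,\qquad (n/k)^p>2\,(p+1)!\,16^{p+1}.\tag{3.2}$$

Steep linear functions $f$ show that always $N(\epsilon)\ge1$. Together these facts imply (3.1).

Consider a method that calls the oracle at $x_1,\dots,x_{k-1}$ and returns $x_k$. Put

$$\eta=\frac{\gamma}{8k},\qquad q=\lfloor D/\eta\rfloor+1\le33\rho^3.$$

We maintain a set $V\subseteq U$, initially $U$, and an orthonormal system, initially empty. Let $W$ be the span of this system and $\Pi_W$ the orthogonal projection onto $W$. To *freeze* a unit vector $v\perp W$ means to add it to the system and to replace $V$ by a subset of at least $|V|/q$ points on which $\langle v,\cdot\rangle$ varies by at most $\eta$. We will freeze at most $2k$ vectors, so at all times

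$$\|\Pi_W(u-u')\|\le\eta\sqrt{2k}\le\gamma/2,\qquad u,u'\in V.\tag{3.3}$$

On receiving $x_t$, $1\le t\le k$, we do the following.

a) If $x_t\notin W$, freeze the normalized component of $x_t$ orthogonal to $W$.

b) Descend through the tree, always entering a half that contains at least as many points of $V$ as the other. If $|V|\ge2$, the $n$ discarded halves contain $|V|-1\ge|V|/2$ points of $V$ in total. So at some node, the parts $V_+,V_-$ of $V$ in the two halves both have at least $|V|/(2n)$ points. Let $a$ be the separator of this node, and let $b=a-\Pi_Wa$. By (3.3), $\langle b,u-u'\rangle\ge\gamma/2$ on $V_+\times V_-$. Hence either $\langle b,\cdot\rangle\ge\gamma/4$ on $V_+$, or $\langle -b,\cdot\rangle\ge\gamma/4$ on $V_-$. Replace $V$ by the corresponding part. Since $\|b\|\le1$, one of the unit vectors $v=\pm b/\|b\|$ satisfies $\langle v,\cdot\rangle\ge\gamma/4$ on $V$.

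c) Freeze $v$, and then set $b_t=\gamma v/(4\min_{u\in V}\langle v,u\rangle)$.

Each round divides $|V|$ by at most $2nq^2\le(4\rho)^8$. By (3.2), we have $|V|\ge2$ at every step b), and a point $\bar u\in V$ survives all $k$ rounds. The vectors $b_t$ are pairwise orthogonal, $\|b_t\|\le1$, and

$$\langle b_t,x_i\rangle=0\ \ (i\le t),\qquad \gamma/4\le\langle b_t,\bar u\rangle\le\gamma/4+\eta.\tag{3.4}$$

Let $w_0(x)\equiv\gamma/4$ and $w_i(x)=\langle b_i,x\rangle$. Define

$$f_t(x)=-\langle g,x\rangle+\frac{L}{(p+1)!\,2^{p+1}}\sum_{i=1}^t\big(w_{i-1}(x)-w_i(x)-\eta\big)_+^{p+1}.$$

We answer the call at $x_t$ using $f_t$. By (3.4), the terms with $i>t$ vanish near $x_t$. Thus all answers agree with the convex function $f=f_k$.

With $b_0=0$ and $c_i=b_{i-1}-b_i$, Bessel's inequality gives $\sum_i\langle c_i,h\rangle^2\le4\|h\|^2$. So, for unit vectors $h_1,\dots,h_p$,

$$\big|(\nabla^pf(x)-\nabla^pf(y))[h_1,\dots,h_p]\big|\le\frac{L}{2^{p+1}}\sum_i|\langle c_i,x-y\rangle|\prod_{j=1}^p|\langle c_i,h_j\rangle|\le L\|x-y\|.$$

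Hence $f\in\mathcal F_p(L)$.

All $k$ terms of the sum vanish at $\bar u$. At $x_k$ we have $w_k=0$, so the $k$ brackets add up to $\gamma/4-k\eta=\gamma/8$. By Jensen's inequality, the inclusion $\bar u\in K_g(\epsilon)$, and (3.2),

$$\phi(x_k)-\phi(\bar u)\ \ge\ \frac{L\gamma^{p+1}}{(p+1)!\,16^{p+1}k^p}-\epsilon\ >\ \epsilon.$$

Thus $k-1$ calls do not suffice. □

## 4 Cutting rank

Fix $\gamma>0$. For a bounded set $V$, a point $z\in E$ and a unit vector $g$, denote the result of a cut of depth $\gamma$ by

$$V[z,g]=\{u\in V:\ \langle g,z-u\rangle\ge\gamma\}.$$

**Definition 3** *The cutting rank $T(V)=T(V,\gamma)$ is defined recursively. We put $T(\emptyset)=-1$, and $T(V)\ge0$ for nonempty $V$. For $t\ge0$, we have $T(V)\ge t+1$ if for every $z\in E$ there is a unit vector $g$ with $T(V[z,g])\ge t$.*

The rank is monotone in $V$. Recall the perceptron estimate. If $z_{i+1}=z_i-\eta g_i$ with unit $g_i$ and $\langle g_i,z_i-u\rangle\ge\eta$, then $\|z_{i+1}-u\|^2\le\|z_i-u\|^2-\eta^2$. If this holds for $i=1,\dots,m$, then

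$$m\eta^2\le\|z_1-u\|^2.\tag{4.1}$$

In particular, $T(V,\gamma)\le D^2/\gamma^2$ for sets of diameter at most $D$. Since the rank is finite, each nonempty $V$ has a *center*: a point $z$ such that $T(V[z,g])<T(V)$ for all unit $g$.

We want to bound the rank by the depth of trees. There are two difficulties. A center must be a point, while the predictors of Lemma 1 are not linear in $a_t$. Also, a cut does not reveal the value $\langle g,u\rangle$. We handle both by a potential that combines predictors of all scales $\delta_j=2^{-j}D$.

Let $\mathcal A$ be a finite nonempty set of words of length $J$. For each prefix $v$ of a word in $\mathcal A$, of length $j$, put

$$\Phi_v=0\ \ (j=J),\qquad \Phi_v=\delta_j\ln\sum_w e^{\Phi_w/\delta_j}\ \ (j<J).$$

Here $w$ runs over the prefixes in $\mathcal A$ that extend $v$ by one letter. Let $\Phi(\mathcal A)\ge0$ be the value at the empty prefix. The transition probabilities $\pi_w=e^{(\Phi_w-\Phi_v)/\delta_j}$ define a random word of $\mathcal A$.

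**Lemma 2** *Let $\emptyset\ne\mathcal A'\subseteq\mathcal A$. Let $\kappa$ be the length of the longest prefix that the random word of $\mathcal A$ shares with a word of $\mathcal A'$. Then*

$$\mathbb E\,\delta_\kappa\le2\,[\Phi(\mathcal A)-\Phi(\mathcal A')]+\delta_J.\tag{4.2}$$

**Proof:**
For $j\le\kappa$, put $c_j=(\sum_{i=j}^{\kappa}\delta_i^{-1})^{-1}$ if $\kappa<J$, and $c_j=0$ if $\kappa=J$. For a prefix $v$ in $\mathcal A'$ of length $j$, let $\Delta_v$ be the decrease of $\Phi_v$ when $\mathcal A$ is replaced by $\mathcal A'$. We show by backward induction that $\Delta_v\ge\mathbb E[c_j\mid v]$.

This is trivial for $j=J$. For $j<J$, call an extension $w$ of $v$ *kept* if it is a prefix in $\mathcal A'$, and *lost* otherwise. Using $-\ln x\ge1-x$ and $1-e^{-x}\ge x/(1+x)$, we get

$$\Delta_v=-\delta_j\ln\sum_{\rm kept}\pi_we^{-\Delta_w/\delta_j}\ \ge\ \sum_{\rm lost}\pi_w\delta_j+\sum_{\rm kept}\pi_w\chi(\Delta_w),\qquad \chi(x)=\frac{\delta_jx}{\delta_j+x}.$$

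Given a lost $w$, we have $\kappa=j$ and $c_j=\delta_j$. The function $\chi$ is increasing and concave, and $\chi(c_{j+1})=c_j$. So for a kept $w$, the induction hypothesis and Jensen's inequality give $\chi(\Delta_w)\ge\mathbb E[c_j\mid w]$. This completes the induction. Finally, $c_0\ge\delta_\kappa/2$ whenever $\kappa<J$. □

**Theorem 2** *Let $K\neq\emptyset$ have diameter at most $D$, let $0<\gamma\le D$, and put $J=\lceil\log_2(16D/\gamma)\rceil$. Then*

$$T(K,\gamma)\ \le\ 320\,\ln\frac{3D}{\gamma}\cdot\sum_{j=1}^J\frac{\delta_j}{\gamma}\,d(K,\delta_j).\tag{4.3}$$

**Proof:**
Note that $\gamma/32<\delta_J\le\gamma/16$. Put

$$m=\lfloor4D^2/\gamma^2\rfloor+1,\qquad H=m\,T(K)\le5(D/\gamma)^4.$$

Let $\mathcal P_j$ be the $(\delta_j,H)$-family from Lemma 1. Since $q\le33D/\gamma$ at all scales,

$$\ln|\mathcal P_j|\le5\ln(3D/\gamma)\,d(K,\delta_j).$$

For nonempty $V\subseteq K$ and a list $\mathbf a$ of at most $H$ unit vectors, define a set of words $\mathcal A(V,\mathbf a)\subseteq\mathcal P_1\times\dots\times\mathcal P_J$. A word $(P_1,\dots,P_J)$ belongs to it if it has a *witness*: a point $u\in V$ for which every $P_j$ is $\delta_j$-accurate on $\mathbf a$. This set is nonempty. It can only shrink when $V$ shrinks or $\mathbf a$ is extended. Moreover,

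$$0\le\Phi(\mathcal A(V,\mathbf a))\le\sum_{j=1}^J2\delta_j\ln|\mathcal P_j|.\tag{4.4}$$

*Claim.* Let $T(V)\ge1$, and let $\mathbf a$ have length at most $H-m$. Then there are $V'\subseteq V$ with $T(V')\ge T(V)-1$, and an extension $\mathbf a'$ of $\mathbf a$ by $m$ vectors, such that

$$\Phi(\mathcal A(V',\mathbf a'))\le\Phi(\mathcal A(V,\mathbf a))-\gamma/32.$$

Starting from $K$ and the empty list, we can apply the Claim $T(K)$ times. With (4.4), this gives (4.3).

To prove the Claim, take $z_1\in V$. For $i=1,\dots,m$, choose a unit vector $g_i$ such that $V_i=V[z_i,g_i]$ has rank at least $T(V)-1$, and set $z_{i+1}=z_i-\frac\gamma2g_i$. All these cuts are applied to the same set $V$. Let $\mathbf a'=(\mathbf a,g_1,\dots,g_m)$, and suppose that none of the sets $V_i$ gives the required decrease.

Draw the random word of $\mathcal A(V,\mathbf a)$. For each $i$, choose a word of $\mathcal A(V_i,\mathbf a')$ sharing with it a longest prefix, of length $\kappa_i$. Let $u_i\in V_i$ be a witness of the chosen word. By Lemma 2, $\mathbb E\,\delta_{\kappa_i}\le\gamma/8$.

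The words chosen for $1$ and for $i$ share a prefix of length $\kappa=\min\{\kappa_1,\kappa_i\}$. If $\kappa\ge1$, the same predictor is $\delta_\kappa$-accurate on $\mathbf a'$ for both $u_1$ and $u_i$. If $\kappa=0$, we use $\|u_1-u_i\|\le\delta_0$. In both cases,

$$|\langle g_i,u_1-u_i\rangle|\le2\delta_\kappa\le2\delta_{\kappa_1}+2\delta_{\kappa_i}.$$

Hence the point $\bar u=\mathbb E\,u_1\in\operatorname{conv}V$ satisfies

$$\langle g_i,z_i-\bar u\rangle\ \ge\ \mathbb E\langle g_i,z_i-u_i\rangle-\gamma/2\ \ge\ \gamma/2,\qquad i=1,\dots,m.$$

By (4.1), $m\gamma^2/4\le D^2$. This contradicts the choice of $m$. □

**Remark 1** *A sum of the form (4.3) bounds the convex Szlenk index in Godefroy, Kalton and Lancien [8]. The corresponding integral bounds the loss of the online learner of Daskalakis and Golowich [5], which, unlike our method, observes the true values. Branching on auxiliary examples when no admissible prediction exists is an idea of Hanneke, Livni and Moran [11].*

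## 5 Level method

Our scheme is an accelerated level method in the sense of Lan [12], with contracted steps as in Doikov and Nesterov [6]. Each iteration either makes a deep cut or decreases the objective. We never need to compare successive centers.

The basic operation uses a point $y\in\operatorname{dom}\Psi$, a point $z$, and parameters $\theta\in(0,1]$ and $\gamma>0$. We require that the set $B=\{u\in\operatorname{dom}\Psi:\|u-z\|\le\gamma\}$ be nonempty.

> **Step $\mathcal S(y,z,\theta,\gamma)$**
>
> 1. Call the oracle at $x=(1-\theta)y+\theta z$. Select by a fixed rule a function $\tilde f\in\mathcal F_p(L)$ that agrees with the answer. (For $p=1$, take $\tilde f=l_x$.)
> 2. Find a minimizer $w$ of $\tilde f((1-\theta)y+\theta u)+\theta\Psi(u)$ over $u\in B$.
> 3. Call the oracle at $v=(1-\theta)y+\theta w$ and return $v$.

The minimizer exists by weak compactness.

**Lemma 3** *For all $u\in B$,*

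$$\phi(v)\le(1-\theta)\phi(y)+\theta\big[\,l_v(u)+\Psi(u)+4L\theta^p\gamma^{p+1}\big].\tag{5.1}$$

**Proof:**
The optimality condition for $w$ is

$$\langle\nabla\tilde f(v),u-w\rangle+\Psi(u)-\Psi(w)\ge0.$$

Since $\|v-x\|\le\theta\gamma$, Taylor's formula gives $\|\nabla f(v)-\nabla\tilde f(v)\|\le2L(\theta\gamma)^p$. Also $\|u-w\|\le2\gamma$. So $l_v(w)+\Psi(w)$ does not exceed the bracket in (5.1). Now use $\phi(v)=l_v(v)+\Psi(v)$, the convexity of $l_v+\Psi$, and $l_v(y)\le f(y)$. □

A *$\Delta$-pair* $(y,l)$ consists of a point $y$ with known value $\phi(y)$ and an affine function $l\le f$ such that $\phi(y)\le\min(l+\Psi)+\Delta$. The point $y$ is then a $\Delta$-minimizer. For any $x_0\in\operatorname{dom}\Psi$ and $v=\mathcal S(x_0,x_0,1,D)$, Lemma 3 shows that $(v,l_v)$ is a $\Delta_0$-pair with $\Delta_0=4LD^{p+1}$.

> **Stage $\mathcal L(y,l,\Delta,n)$**, for a $\Delta$-pair $(y,l)$ and an integer $n\ge1$
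>
> SET: $\gamma=\big(\frac{\Delta n^p}{32L}\big)^{1/(p+1)}$, $\ \lambda=\phi(y)-\frac\Delta2$, $\ V=\{u:\ l(u)+\Psi(u)\le\lambda\}$.
>
> WHILE $V\ne\emptyset$ and $\phi(y)>\lambda+\frac\Delta4$:
>
> 1. Take a center $z$ of $V$ and compute $v=\mathcal S(y,z,\frac1n,\gamma)$.
> 2. Set $V:=\{u\in V:\ l_v(u)+\Psi(u)\le\lambda\}$.
> 3. If $\phi(v)<\phi(y)$, set $y:=v$.

**Lemma 4** *The stage produces a $\frac34\Delta$-pair. It makes at most*

$$4n+2+2\sup_gT(K_g(\Delta),\gamma)\tag{5.2}$$

*oracle calls.*

**Proof:**
Since $\min(l+\Psi)\ge\lambda-\Delta/2$, the initial set $V$ lies in a $\Delta$-cap.

A closed convex subset of $V$ at distance at least $\gamma$ from the center $z$ lies in some $V[z,g]$. So it has smaller rank than $V$. In particular, $\operatorname{dist}(z,V)<\gamma$, and the step is well defined.

Suppose that an iteration does not decrease the rank. Then the new set $V$ contains a point $u\in B$. Since $4Ln^{-p}\gamma^{p+1}=\Delta/8$, inequality (5.1) gives

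$$\phi(v)\le\phi(y)-\frac1n\Big[\phi(y)-\lambda-\frac\Delta8\Big]<\phi(y)-\frac{\Delta}{8n}.$$

There can be at most $2n$ such iterations. The number of the other iterations is at most the initial rank plus one. This proves (5.2).

If the stage ends with $\phi(y)\le\lambda+\Delta/4$, then $(y,l)$ is a $\frac34\Delta$-pair. If it ends with $V=\emptyset$, then a finite system of convex inequalities $l_i+\Psi\le\lambda$ has no solution. By the theorem of the alternative, some convex combination $\bar l$ of the $l_i$ satisfies $\bar l+\Psi\ge\lambda$. Then $(y,\bar l)$ is a $\frac12\Delta$-pair. □

The complete method runs the stages with $\Delta_i=(3/4)^i\Delta_0$ while $\Delta_i>\epsilon$. There are at most $C\Lambda$ of them. With the trivial estimate $T\le D^2/\gamma^2$, bound (5.2) already gives the classical complexity $O((LD^{p+1}/\epsilon)^{2/(3p+1)})$ for $\epsilon\le LD^{p+1}$. Theorem 2 gives more.

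**Theorem 3** *For every closed convex $\Psi$ with domain of diameter $D\in(0,\infty)$ and every $\epsilon>0$,*

$$N(\epsilon)\le C_p\big(\Lambda+\Lambda^2\,\bar\tau(\epsilon)\big).\tag{5.3}$$

**Proof:**
Consider a stage with $\Delta>\epsilon$. Put

$$\omega=\bar\tau(\Delta),\qquad n_0=\lfloor\omega\rfloor+1,\qquad n=32^3n_0.$$

Let $K$ be a $\Delta$-cap, let $\delta>\gamma/32$, and let $d=d(K,\delta)$. We show that

$$d\,\delta\le\omega\gamma.\tag{5.4}$$

We may assume $d\ge1$. By the choice of $\gamma$ and $n$,

$$L\delta^{p+1}\ge\Delta n^p/32^{p+2}\ge\Delta n_0^p.$$

If $d\ge n_0$, this implies $\tau(\Delta)\ge n_0>\omega$, which is impossible. So $d<n_0$, and the number $\epsilon'=L\delta^{p+1}/d^p$ is at least $\Delta$. Then $K$ lies in an $\epsilon'$-cap, and $\tau(\epsilon')\ge d$. By (2.2),

$$L(d\delta)^{p+1}=\epsilon'd^{2p+1}\le\Delta\omega^{2p+1}\le\omega^{p+1}\frac{\Delta n^p}{32}=L(\omega\gamma)^{p+1}.$$

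This is (5.4).

If $\gamma>D$, then $T(K,\gamma)=0$. Otherwise, each term of the sum in (4.3) is at most $\omega$, and $(D/\gamma)^{p+1}\le LD^{p+1}/\epsilon$. Hence $T(K,\gamma)\le C\Lambda^2\omega$. By Lemma 4, the stage costs at most $C(1+\Lambda^2\bar\tau(\Delta))$ calls.

Finally, $\bar\tau(\Delta_i)\le(\epsilon/\Delta_i)^{1/(2p+1)}\bar\tau(\epsilon)$. Summing the geometric series, we obtain (5.3). □

**Corollary 1** *Let $b\ge1$ be a function on $(0,LD^{p+1}]$ such that $\epsilon^{1/(2p+1)}b(\epsilon)$ is nonincreasing. Then, for inequalities holding on this whole interval,*

$$N\le b\ \Rightarrow\ \tau\le C_p\Lambda\,b,\qquad\qquad \tau\le b\ \Rightarrow\ N\le C_p\Lambda^2\,b.$$

Indeed, $\tau\le b$ implies $\bar\tau\le b$. The corollary applies to

$$b(\epsilon)=A\,\Lambda^c\,(LD^{p+1}/\epsilon)^{1/\beta},\qquad A\ge1,\quad c\ge0,\quad 0<\beta\le2p+1.$$

So, up to logarithms, the rate $1/k^\beta$ is attainable exactly when $\tau$ obeys the corresponding bound, and with the same factor $A$.

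## 6 Constrained problems

Let $\Psi$ be the indicator function of a closed bounded convex set $K$ with more than one point. Then $K$ is a cap, and it contains all other caps. Define the *tree exponent*

$$\alpha=\limsup_{\gamma\to0}\frac{\ln d(K,\gamma)}{\ln(1/\gamma)}.$$

By (2.1), $\alpha\in[0,2]$.

**Lemma 5** *If $K$ is not compact, then $\alpha\ge1$.*

**Proof:**
There are $u_0\in K$, $c>0$, and a weakly null sequence $v_i$ with $u_0+v_i\in K$ and $\|v_i\|\ge c$. For any $n$, we can select $n$ of these vectors with $|\langle v_i,v_j\rangle|\le c^2/(2n)$ for $i\ne j$. The $2^n$ points $u_0+\frac1n\sum_{i\in I}v_i$ belong to $K$. They form a $\frac{c}{2n}$-tree with separators $v_i/\|v_i\|$. □

To treat the case $\alpha<1$, we use four classical facts. Let $\mathcal N(S,\rho)$ be the number of balls of radius $\rho$ needed to cover $S$. For a nonempty bounded set $S\subset R^m$ and $\sigma>0$, put

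$$\psi_S(x)=(2\pi\sigma^2)^{-m/2}e^{-\operatorname{dist}^2(x,S)/(2\sigma^2)},\qquad \mathcal W(S)=\int\psi_S\ \ge1.$$

Let $w(S)=\mathbb E\sup_{u\in S}\langle\xi,u\rangle$, where $\xi$ is a standard Gaussian vector.

- **(A)** (Milman and Pisier [17]; see also [22, Chapter 9].) Let $S\subset E$ be compact, convex and symmetric. Suppose that its $m$-dimensional orthogonal projections satisfy $\mathrm{vol}^{1/m}=O(m^{-b})$ uniformly, with $b>1$. Then $\ln\mathcal N(S,\rho)=O(\rho^{-r})$ for every $r>2/(2b-1)$.
- **(B)** (Grünbaum's inequality; see [15].) A half-space whose boundary contains the centroid of a log-concave density carries at least a fraction $1/e$ of its mass.
- **(C)** (Vitale [25].) $\ln\mathcal W(S)\le w(S)/\sigma$.
- **(D)** (Dudley [7].) $w(S)\le C\int_0^{\operatorname{diam}S}\sqrt{\ln\mathcal N(S,t)}\,dt$.

**Lemma 6** *For every $\alpha'>\alpha$ we have $T(K,\gamma)=O(\gamma^{-\alpha'})$.*

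**Proof:**
For $\alpha\ge1$ this follows from (4.3). So let $\alpha<a<\alpha'<1$. By Lemma 5, $K$ is compact.

First we bound its covering numbers. Apply Lemma 1 with $H=m$ and $\delta=m^{-1/a}$ to an orthonormal list of $m$ vectors. Since $a>\alpha$, the projection of $K$ onto their span is covered by $e^{o(m)}$ cubes of side $2\delta$, uniformly over such lists. The projection of $K-K$ is then covered by $e^{o(m)}$ cubes of side $4\delta$. By (A) with $b=1/a$,

$$\ln\mathcal N(K,\rho)=O(\rho^{-r}),\qquad r=\frac{2\alpha'}{2-\alpha'}<2.\tag{6.1}$$

Next we bound the rank. Choose a finite-dimensional subspace $F$, with orthogonal projection $\Pi$, such that $\|u-\Pi u\|\le\gamma/2$ on $K$. We compute $\psi$ and $\mathcal W$ in $F$, with $\sigma=\gamma/4$. For nonempty convex $V\subseteq K$, let $z\in F$ be the centroid of the log-concave function $\psi_{\Pi V}$.

Suppose that $V'=V[z,g]\ne\emptyset$. Then $\Pi g\neq0$, and the unit vector $h=\Pi g/\|\Pi g\|$ satisfies $\langle h,z-\Pi u\rangle\ge\gamma/2$ on $V'$. In the half-space $\langle h,x-z\rangle\ge0$, the shift of $x$ by $-\frac\gamma2h$ decreases $\operatorname{dist}^2(x,\Pi V')$ by at least $\gamma^2/4$. So the integral of $\psi_{\Pi V'}$ over this half-space is at most $e^{-2}\mathcal W(\Pi V')$. On the other half-space we use $\psi_{\Pi V'}\le\psi_{\Pi V}$ and (B). Thus

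$$\mathcal W(\Pi V')\le\frac{1-e^{-1}}{1-e^{-2}}\,\mathcal W(\Pi V)\le\frac34\,\mathcal W(\Pi V).$$

Since $\mathcal W\ge1$, we conclude that $T(K,\gamma)\le C\ln\mathcal W(\Pi K)$.

Finally, following Mourtada [18], split $K$ into $\mathcal N(K,\rho)$ parts of diameter at most $2\rho$. The functional $\mathcal W$ is subadditive under unions. Hence (C), (D) and (6.1) give

$$\ln\mathcal W(\Pi K)=O\big(\rho^{-r}+\rho^{1-r/2}/\gamma\big).$$

For $\rho=\gamma^{2/(2+r)}$, both terms equal $\gamma^{-\alpha'}$. □

**Theorem 4** *Let $\Psi$ be the indicator function of a closed bounded convex set with more than one point, and let $\alpha$ be its tree exponent. Then*

$$\limsup_{\epsilon\to0}\frac{\ln N(\epsilon)}{\ln(1/\epsilon)}=\frac{\alpha}{p\alpha+p+1}.\tag{6.2}$$

*Equivalently, the supremum of all $\beta$ for which deterministic methods can guarantee the error $O(1/k^\beta)$ after $k$ calls is $p+(p+1)/\alpha$. It is infinite if $\alpha=0$.*

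**Proof:**
For $\alpha'>0$, denote $\nu=\alpha'/(p\alpha'+p+1)$.

If $\alpha'<\alpha$, there are arbitrarily small $\gamma$ with $d(K,\gamma)\ge n=\lceil\gamma^{-\alpha'}\rceil$. For $\epsilon=L\gamma^{p+1}/n^p$ we have $\tau(\epsilon)\ge n$, and $n$ is of order $\epsilon^{-\nu}$. By Theorem 1, the left-hand side of (6.2) is at least $\nu$.

If $\alpha'>\alpha$, run each stage with $n=\lceil\Delta^{-\nu}\rceil$. Then $\gamma^{-\alpha'}=O(\Delta^{-\nu})$. By Lemmas 4 and 6, the stage costs $O(\Delta^{-\nu})$ calls. Hence $N(\epsilon)=O(\epsilon^{-\nu})$. □

## 7 Examples

### 7.1 Sets with sparse approximations

Fix an orthonormal basis of $E$.

**Lemma 7** *Let $1\le s\le2$. Suppose that every $u\in K$ has $\|u\|\le R$, and that for every $m\ge1$, deleting at most $m$ suitable coordinates of $u$ leaves a vector of norm at most $Rm^{1/2-1/s}$. Then*

$$d(K,\gamma)\le C\,(R/\gamma)^s\ln(e+R/\gamma).$$

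**Proof:**
By (2.1), we may assume $\gamma\le R$. Put $m=\lceil(R/\gamma)^s\rceil$ and $H=d(K,\gamma)\le4R^2/\gamma^2$. Each $u\in K$ is the sum of an $m$-sparse head of norm at most $R$ and a tail of norm at most $\gamma\sqrt m$.

By Lemma 1 and (2.1), the tails have a $(\gamma/5,H)$-family of size at most $(e+R/\gamma)^{Cm}$.

For the heads, put $\eta=\gamma/(10R\sqrt m)$. Call a coordinate *visible* at time $t$ if it has absolute value at least $\eta$ in one of $a_1,\dots,a_t$. At most $H/\eta^2$ coordinates ever become visible, and we number them in order of appearance. A predictor is specified by at most $m$ such numbers, each with a value from a grid of step $R\eta$ in $[-R,R]$. It returns the inner product of $a_t$ with the visible part of the vector so described.

For a suitable specification, the invisible coordinates and the rounding each contribute an error of at most $\eta R\sqrt m=\gamma/10$. So the heads also have a $(\gamma/5,H)$-family of size at most $(e+R/\gamma)^{Cm}$. Add the predictors of the two families and apply part 2) of Lemma 1. □

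The $\ell_s$-ball of radius $R$ satisfies these assumptions. In infinite dimension it contains the cubes $\{\pm Rn^{-1/s}\}^n$ for all $n$, so $\alpha=s$. For $p=1$ we recover the exponent $1+2/s$ of [14, 16].

Now consider the functions in $L_2([0,1]^2)$ with zero mean and total variation at most one. By [4], this set satisfies Lemma 7 with $s=1$ in the Haar basis. It is not compact, as normalized indicators of small squares, with their means subtracted, show. Thus $\alpha=1$, and for $p=1$ the optimal exponent under a two-dimensional total variation constraint is $3$.

### 7.2 Penalties

Let $p=1$ and $E=R^m$. Suppose that $\Psi$ has bounded domain and is strongly convex in the $\ell_1$-norm, with parameter $\mu\le L$. An example is $\mu\sum_ix_i\ln x_i$ on the simplex.

Every $\Delta$-cap lies in an $\ell_1$-ball of radius $R=\sqrt{2\Delta/\mu}$. By Lemma 7 and Theorem 2, applied with diameter $2R$, its rank is at most $C(R/\gamma)\ln^3(e+R/\gamma)$. In a stage with parameter $n$ we have $R/\gamma=8\sqrt{L/(\mu n)}$. Taking $n=\lceil(L/\mu)^{1/3}\rceil$ in Lemma 4, we get

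$$N(\epsilon)\le C\,(L/\mu)^{1/3}\ln^3(2L/\mu)\cdot\Lambda.$$

The estimate in [20], which uses only Euclidean strong convexity, has the factor $(L/\mu)^{1/2}$.

The $\ell_1$-penalty behaves differently. Let $\Psi$ equal $\|x\|_1$ on the Euclidean unit ball and $+\infty$ outside. It is affine on the nonnegative part of the ball, which contains the tree $\{0,n^{-1/2}\}^n$ for every $n\le m$. By Theorem 1, in high dimension this penalty improves the rate $1/k^2$ by at most logarithmic factors.

### 7.3 Path polytope

Let the coordinates correspond to the edges of a complete binary tree of depth $n\ge2$. Let $K_n$ be the convex hull of the incidence vectors of its root-to-leaf paths, divided by $\sqrt n$.

The vertices form a $\sqrt{2/n}$-tree of depth $n$, whose separators are the normalized differences of sibling edges. For $p=L=1$, Theorem 1 gives

$$N(2/n^2)\ge \frac{n}{C\ln n}.$$

So the classical rate is nearly tight for this family.

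On the other hand, let $\Pi$ be an orthogonal projection of rank $m\ge2$. We show that every $m$-dimensional cube in $\Pi K_n$ has side at most $C\sqrt{\ln m}/m$.

Give an edge $e$ the weight $\|\Pi e\|^2$. The total weight is $m$. Call an edge *heavy* if its weight together with that of its descendants exceeds $1/m$. The heavy edges are covered by at most $m^2$ paths from the root.

By the Cauchy–Schwarz inequality, the non-heavy part of any vertex has projection of norm at most $m^{-1/2}$. Rounding the length of its heavy part down to a multiple of $\lceil n/m\rceil$ changes that part by at most $m^{-1/2}$. Hence $\Pi K_n$ is within distance $2m^{-1/2}$ of the convex hull of at most $2m^3$ vectors of norm at most one. Therefore $w(\Pi K_n)\le C\sqrt{\ln m}$. A cube of side $\gamma$ has $w=\gamma m/\sqrt{2\pi}$, and the claim follows.

Cubes of this size correspond to a lower bound of order only $\ln k/k^3$ on the error. Thus the separators in Definition 1 must be allowed to depend on the branch.

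We do not know whether $\bar\tau$ can be replaced by $\tau$ in Theorem 3, or whether Theorem 1 holds for randomized methods. It also remains to find out for which terms $\Psi$ suitable centers can be computed efficiently.
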